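# Causal mediation with two instrumental variables: exact identification conditions and sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an exposure and its mediator are both confounded, an instrument for each can be used to separate direct from indirect effects. Rudolph, Williams and Díaz did this for double compliers, assuming that a person complies with one instrument exactly when they comply with the other, and that nobody defies either. We remove this assumption. First, we determine every restriction on compliance types under which both effects are point identified when the mediator is drawn under a fixed assignment. This gives a weaker assumption that allows defiers of each instrument and cannot be relaxed further. Second, when the only compliance assumption is monotonicity for the exposure, we give explicit sharp bounds for real-valued outcomes and arbitrary covariates. The bounds also cover natural effects and the mediator draw in the original definition, for which point identification fails. They extend to any number of ordered mediators. We give an estimator for the point-identified case and an exact numerical example.

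## 1 Introduction

A trial can show that an intervention changes an outcome without showing how. Mediation analysis splits the effect into a part that passes through an intermediate variable and a part that does not. Randomization alone does not justify this split, because neither the treatment taken nor the mediator is randomized. One remedy is an instrumental variable (IV) for each.

Rudolph, Williams and Díaz (2021), henceforth RWD, develop this remedy for the Moving to Opportunity (MTO) experiment. A voucher offer $A$ is an instrument for moving, $Z$. A change of school district $L$, which may depend on $A$ and $Z$, is an instrument for living in a low-poverty neighborhood, $M$. Their Theorem 2 expresses interventional direct and indirect effects among double compliers as ratios of observable quantities. With $C_Z$ and $C_M$ the individual effects of $A$ on $Z$ and of $L$ on $M$, it assumes
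$$\mathsf P(C_Z=C_M\ge 0)=1. \tag{1}$$

This result is limited in two respects. First, (1) makes the joint first stage of the two instruments equal to the first stage of $A$. RWD estimate the former at 0.104, which is hard to reconcile with the voucher take-up of 68–82% that they report. Second, the effects are defined by drawing the mediator from its distribution under a fixed *exposure*, while the formulas draw it under a fixed *assignment*. We show that the exposure version is not point identified, even under (1).

Other work on two instruments does not close these gaps. Frölich and Huber (2017) identify mediational effects when the mediator or its instrument is continuous. Imai et al. (2013) give bounds when the exposure is randomized and the mediator is encouraged. For factorial designs, Blackwell (2017) identifies joint complier effects by double differencing, assuming that each treatment responds only to its own instrument; Blackwell and Pashley (2024) give bounds under a weaker exclusion. Sojitra and Syrgkanis (2024) allow an adaptive second instrument and show that some dynamic complier effects are then not identified.

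The closest results concern general discrete IV models. Navjeevan et al. (2023) and Goff (2024) reduce point identification under a given restriction to a linear condition, and Goff searches small designs, including a factorial one, by computer. Bai et al. (2026) describe identified sets for means within principal strata by linear systems indexed by response types. The preprint arXiv:2612.38350 studies estimation of sharp bounds of this kind, including those found by choosing a stratum share and then trimming. The effects defined by RWD are not such means, because they multiply two unidentified features of the counterfactual distribution.

We know of no earlier work that settles what can be learned about these effects without (1). We give three results.

1. Theorem 1 classifies all restrictions on compliance types by a condition on a graph with six vertices. It yields an identifying assumption that admits 41 of the 64 types, against 17 under (1). No further type can be added.
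2. Theorem 2 replaces (1) by $C_Z\ge0$ alone. It characterizes the possible joint distributions of the counterfactual outcomes of double compliers. Sharp bounds follow from a concave maximization in three variables, whatever the support of the outcome.
3. Theorem 3 extends the bounds to $K$ mediators. It needs $2^K+1$ variables, although there are $4^{2^{K+1}-1}$ compliance types.

Section 2 sets out the model, and Section 3 defines the effects and states these results. Section 4 treats estimation, Section 5 works through an example, and Section 6 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Notation and structural causal model

### 2.1 Instruments for $Z$ and $M$

We observe $O=(W,A,Z,L,M,Y)\sim\mathsf P$. Here $W$ is a covariate vector and $A,Z,L,M$ are binary. The outcome $Y$ takes values in a subset of $\mathbb R$ containing 0 and 1. The structural causal model (SCM) is that of RWD:
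$$\begin{gathered}A=f_A(W,U_A),\qquad Z=f_Z(W,A,U),\qquad L=f_L(W,A,Z,U_L),\\ M=f_M(W,Z,L,U),\qquad Y=f_Y(W,Z,M,U).\end{gathered}\tag{2}$$
The shared error $U$ permits arbitrary confounding among $Z$, $M$ and $Y$. Write $Z_a=f_Z(W,a,U)$, $M_{z,l}=f_M(W,z,l,U)$ and $Y_{zm}=f_Y(W,z,m,U)$. Each $Y_{zm}$ is assumed integrable.

### 2.2 Compliance types

A person's *type* is $T=(Z_0,Z_1,M_{0,0},M_{0,1},M_{1,0},M_{1,1})\in\{0,1\}^6$. Put $C_Z=Z_1-Z_0$ and $C_M(z)=M_{z,1}-M_{z,0}$. The *double compliers* are
$$D=\{C_Z=C_M(0)=C_M(1)=1\}.$$
They form a single type, $t^\star$.

Read literally, RWD condition on $D'=\{C_Z=C_M(Z)=1\}$. In general $D'$ depends on the realized assignment, so we work with $D$. The two events agree under (1), and Theorem 1 covers both.

### 2.3 General notation

Let $\mathsf g(a\mid w)$, $\mathsf q(z\mid a,w)$ and $\mathsf p(l\mid a,z,w)$ be the conditional probability mass functions of $A$, $Z$ and $L$. Define the observable measures
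$$Q^{zm}_{a,l}(B\mid w)=\mathsf q(z\mid a,w)\,\mathsf P(M=m,\,Y\in B\mid A=a,Z=z,L=l,W=w),$$
taken to be zero when $\mathsf q(z\mid a,w)=0$. Their single and double differences are
$$F_{zm}=Q^{zm}_{z,m}-Q^{zm}_{1-z,m},\qquad F'_{zm}=Q^{zm}_{z,1-m}-Q^{zm}_{1-z,1-m},\qquad \Delta_{zm}=F_{zm}-F'_{zm}.$$
The first stage is $c(w)=\mathsf q(1\mid1,w)-\mathsf q(1\mid0,w)$. We write $\Delta^+$ for the positive part of a signed measure, and $\nu\vee\nu'$ for the smallest measure above both $\nu$ and $\nu'$. We often suppress $w$.

## 3 Definition and identification of (in)direct effects

We use the following assumptions.

**A1** (Exclusion restriction). The data follow (2).

**A2** (Exchangeability of instruments). $U_A$, $U_L$ and $U$ are mutually independent given $W$.

**A3** (Positivity). Almost surely, $\mathsf g(a\mid W)>0$ and $\mathsf p(l\mid A,Z,W)>0$ for all $a,l$.

**A4** (Existence of double compliers). $\mathsf P(D)>0$.

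Under A1–A3,
$$Q^{zm}_{a,l}(B\mid w)=\mathsf P(Z_a=z,\ M_{z,l}=m,\ Y_{zm}\in B\mid w). \tag{3}$$

Given $W$, let $G_z$ be an independent Bernoulli draw with mean $\gamma_z(W)$. The double complier direct and indirect effects are
$$\psi_{DCIDE}=\mathsf E(Y_{1,G_0}-Y_{0,G_0}\mid D),\qquad \psi_{DCIIE}=\mathsf E(Y_{1,G_1}-Y_{1,G_0}\mid D).$$
We consider three choices of $\gamma=(\gamma_0,\gamma_1)$.

- The *assignment draw* has $\gamma_z=\mathsf P(M_{A=z}=1\mid W)=\mathsf P(M=1\mid A=z,W)$. It appears in the formulas of RWD.
- The *exposure draw* has $\gamma_z=\mathsf P(M_{Z=z}=1\mid W)$. It appears in their definitions.
- The *natural draw* has $\gamma_z=\lambda_z:=\mathsf P(L_{Z=z}=1\mid W)$. On $D$ we have $M_{Z=z}=L_{Z=z}$, and $L_{Z=z}$ is independent of $U$ given $W$. This choice therefore gives the natural direct and indirect effects among double compliers.

Let $H_{zm}(B\mid w)=\mathsf P(D,\,Y_{zm}\in B\mid w)$ and $\pi(w)=\mathsf P(D\mid w)$. Every linear combination of the two effects has the form
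$$\psi=\frac{\mathsf E\sum_{z,m}b_{zm}(\gamma(W))\int y\,H_{zm}(\mathrm dy\mid W)}{\mathsf E\,\pi(W)},\tag{4}$$
with $b_{zm}$ affine in $\gamma$. The direct effect has $b_{zm}=(2z-1)\{m\gamma_0+(1-m)(1-\gamma_0)\}$. The indirect effect has $b_{zm}=z(2m-1)(\gamma_1-\gamma_0)$.

Assumption A2 is a joint, and formally stronger, version of the exchangeability in RWD, who state it one counterfactual at a time but apply it to the product $MZ$. For the assignment draw, our formulas and the validity of our bounds use A2 only through (3) and the expression for $\gamma_z$. Ordinary sequential randomization of the instruments suffices for both.

### 3.1 Point identification

A *restriction* is a set $\mathcal T$ of types containing $t^\star$, together with the assumption $\mathsf P(T\in\mathcal T)=1$. A quantity is *identified under $\mathcal T$* if it takes the same value in any two SCMs that satisfy A1–A4 and the restriction and have the same observed distribution.

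For a type $t$ and a pair $(z,m)$, define the column vectors
$$u_z(t)=\big(\mathbb 1\{Z_z=z\},\ \mathbb 1\{Z_{1-z}=z\}\big)^\top,\qquad v_{zm}(t)=\big(\mathbb 1\{M_{z,m}=m\},\ \mathbb 1\{M_{z,1-m}=m\}\big)^\top .$$
When nonzero, each is one of $\mathsf f=(1,0)^\top$, $\mathsf o=(0,1)^\top$ and $\mathsf i=(1,1)^\top$. These mean that the person *follows*, *opposes* or *ignores* the instrument.

Form the complete bipartite graph with exposure vertices $\mathsf f,\mathsf o,\mathsf i$ and mediator vertices $\mathsf f,\mathsf o,\mathsf i$. Call an edge $(u,v)$ *vacant at $(z,m)$* if no $t\in\mathcal T\setminus\{t^\star\}$ has $(u_z(t),v_{zm}(t))=(u,v)$.

**Theorem 1.** *For any restriction $\mathcal T$, the following are equivalent.*

*(i) $\psi_{DCIDE}$ with the assignment draw is identified under $\mathcal T$.*

*(ii) The same effect, with $D'$ in place of $D$, is identified under $\mathcal T$.*

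*(iii) All four $H_{zm}$ are identified under $\mathcal T$, and hence so is every effect (4) whose draw is identified.*

*(iv) For each $(z,m)$, the edge $(\mathsf f,\mathsf f)$ lies on a cycle of edges vacant at $(z,m)$.*

*Given such a cycle, label its edges alternately $+1$ and $-1$, starting with $+1$ at $(\mathsf f,\mathsf f)$, and label all other edges $0$. With $\chi$ denoting the labels,*
$$H_{zm}=Q^{zm}_{z,m}+\chi(\mathsf f,\mathsf o)\,Q^{zm}_{z,1-m}+\chi(\mathsf o,\mathsf f)\,Q^{zm}_{1-z,m}+\chi(\mathsf o,\mathsf o)\,Q^{zm}_{1-z,1-m}.\tag{5}$$

Only eight cycles pass through $(\mathsf f,\mathsf f)$, so any of the $2^{63}$ restrictions can be checked by hand. The passage from identification to a linear condition follows Goff (2024) and Navjeevan et al. (2023). The new step is to solve that condition for all restrictions at once.

**Corollary 1.** *Assume A1–A4 and the following.*

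**A5** (Joint response). *Almost surely, $C_ZC_M(0)=C_ZC_M(1)=\mathbb 1_D$. That is, anyone who responds to both instruments is a double complier.*

*Then $H_{zm}=\Delta_{zm}$, so that*
$$\psi=\frac{\mathsf E\sum_{z,m}b_{zm}(\gamma(W))\int y\,\Delta_{zm}(\mathrm dy\mid W)}{\mathsf E\,\Delta_{11}(\mathbb R\mid W)}.\tag{6}$$
*Conversely, let $\mathcal T$ contain all types with $C_Z=0$ and at least one type with $C_Z=1$ and $C_M(0)=C_M(1)=0$. If the conditions of Theorem 1 hold for $\mathcal T$, then $\mathcal T$ implies A5.*

By A2 and A3, assumption (1) admits only $t^\star$ and the 16 types with $C_Z=0$ who ignore $L$ at the exposure they take. Assumption A5 admits $t^\star$, all 32 types with $C_Z=0$, and the 8 types with $C_Z\neq0$ who ignore $L$ at both exposures. It thus requires neither monotonicity of either instrument nor equal first stages. By the converse, admitting any one of the remaining 23 types destroys identification.

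Corollary 1 contains Theorem 2 of RWD, once two amendments are made to that theorem. Under (1), $\mathsf E(Y_{A=a,L=l}\mid w)$ equals $\int y\,\mathrm dH_{al}$ plus a term free of $(a,l)$. Since $\sum_{z,m}b_{zm}=0$, formula (6) reduces to their ratios, provided that the draw is the assignment draw and that their regressions on $(L,Z,W)$ also condition on $A$. Section S1.5 shows that both amendments are needed.

### 3.2 Sharp bounds

We now leave the response to $L$ unrestricted and assume only $C_Z\ge0$. This holds by design in MTO, where a voucher must be offered before it can be used.

We first describe the possible draws. Let $\Lambda_z(w)$ be the set of values of $\sum_a\mathsf g(a\mid w)\mathsf p(1\mid a,z,w)$, where $\mathsf p(1\mid a,z,w)$ ranges over $[0,1]$ whenever $\mathsf q(z\mid a,w)=0$. Put $r_{zl}=Q^{z1}_{z,l}(\mathbb R)$, and define the closed intervals
$$\Gamma_z(w)=\begin{cases}\{\mathsf P(M=1\mid A=z,w)\}&\text{(assignment draw)},\\ \Lambda_z(w)&\text{(natural draw)},\\ \{\lambda r_{z1}+(1-\lambda)r_{z0}+e:\ \lambda\in\Lambda_z(w),\ 0\le e\le\mathsf q(1-z\mid z,w)\}&\text{(exposure draw)}.\end{cases}$$

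Next, let $s_z=\mathsf P(C_Z=C_M(z)=1\mid w)$. For constants $\delta,\rho\in[0,1]$, let $\mathcal K(w)$ be the polytope of triples $k=(\pi,s_0,s_1)$ such that, for all $z$ and $m$,
$$\begin{gathered}\Delta^+_{zm}(\mathbb R)\le s_z\le\min\{F_{zm}(\mathbb R),\ \Delta_{zm}(\mathbb R)+\delta c\},\\ \max\{s_0+s_1-c,\ \rho s_z\}\le\pi\le s_z.\end{gathered}\tag{7}$$
For $k\in\mathcal K(w)$, define two measures of mass $\pi$ by their tails:
$$\begin{aligned}\overline H^{k}_{zm}((y,\infty))&=\min\{\pi,\ F_{zm}((y,\infty)),\ s_z-\Delta^+_{zm}((-\infty,y])\},\\ \underline H^{k}_{zm}((-\infty,y])&=\min\{\pi,\ F_{zm}((-\infty,y]),\ s_z-\Delta^+_{zm}((y,\infty))\}.\end{aligned}\tag{8}$$

**Theorem 2.** *Suppose $\mathsf P$ arises from an SCM satisfying A1–A4 and the following.*

**A6** (Monotonicity for the exposure). *$C_Z\ge0$ almost surely.*

**A7** (Optional limits on mediator compliance). *For $z=0,1$,*
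$$\mathsf P(C_Z=1,\,C_M(z)=-1\mid W)\le\delta\,c(W),\qquad \pi(W)\ge\rho\, s_z(W).$$
*This is vacuous at $(\delta,\rho)=(1,0)$.*

*Call an SCM compatible if it satisfies A1–A3, A6 and A7 and generates $\mathsf P$.*

*(a) A kernel $H(\cdot\mid w)$ on $\mathbb R^4$ equals $\mathsf P(D,\,(Y_{zm})_{z,m}\in\cdot\mid w)$ in some compatible SCM if and only if, for almost every $w$, there is $k\in\mathcal K(w)$ such that $H$ has mass $\pi$ and its marginals satisfy*
$$H_{zm}\le F_{zm},\qquad (H_{zm}\vee\Delta^+_{zm})(\mathbb R)\le s_z.\tag{9}$$
*The draws that can accompany such an $H$ are exactly the measurable selections $\gamma(w)\in\Gamma_0(w)\times\Gamma_1(w)$.*

*(b) For an effect (4), let*
$$\Phi(\theta)=\mathsf E\max_{k\in\mathcal K(W),\ \gamma\in\Gamma_0(W)\times\Gamma_1(W)}\Big[\sum_{z,m}\Big\{b^+_{zm}(\gamma)\!\int\! y\,\mathrm d\overline H^k_{zm}-b^-_{zm}(\gamma)\!\int\! y\,\mathrm d\underline H^k_{zm}\Big\}-\theta\pi\Big],$$
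*where $b^\pm=\max(\pm b,0)$. The values of $\psi$ over compatible SCMs with $\mathsf P(D)>0$ form an interval whose upper endpoint is*
$$\overline\psi=\inf\{\theta:\Phi(\theta)\le0\}.$$
*The lower endpoint is minus the upper endpoint for $-b$. If $\mathsf E\min_{k\in\mathcal K(W)}\pi>0$, both endpoints are attained and $\overline\psi$ is the unique root of $\Phi$.*

The maximand is concave in $k$ and convex in $\gamma$, so only the corners of $\Gamma_0\times\Gamma_1$ need to be checked. The root formulation is Dinkelbach's (1967) device for ratios.

The constant $\delta$ limits the share of exposure compliers who oppose $L$. The constant $\rho$ is a lower limit on how often an exposure complier who follows $L$ at one exposure also follows it at the other. There are three main cases.

- At $(\delta,\rho)=(0,1)$, which (1) implies, we recover $H_{zm}=\Delta_{zm}$.
- At $\delta=0$, the measures (8) are the trimmed distributions of Horowitz and Manski (1995) and Lee (2009). With an identified draw, the bounds then have the share-and-trim form studied in arXiv:2612.38350.
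- At $\delta>0$, the outcome distribution can itself restrict the shares, and (8) trims twice. The first trimming comes from the analysis of a single instrument with defiers (Richardson and Robins, 2010; Huber et al., 2017; Noack, 2021). Part (a) shows that the two exposure levels are linked only through (7).

The theorem also gives the exact cost of the exposure draw. At $(\delta,\rho)=(0,1)$, the interval for $\psi_{DCIIE}$ has length
$$\frac{\mathsf E\big[(|\Gamma_0|+|\Gamma_1|)\,\big|\int y\,\mathrm d(\Delta_{11}-\Delta_{10})\big|\big]}{\mathsf P(D)},$$
where $|\Gamma_z|$ is the length of $\Gamma_z$. Here $|\Gamma_0|+|\Gamma_1|\ge1-c(W)$. Point identification therefore fails whenever, on a set of covariate values of positive probability, compliance is imperfect and the mediator affects the mean outcome of exposed double compliers.

### 3.3 Several mediators

Let $X_0=Z$, and let $X_1,\dots,X_K$ be binary mediators in causal order. Their binary instruments are $L_0=A,L_1,\dots,L_K$. Assumptions A1–A3 now read as follows.

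- $X_j$ is a function of $(W,X_0,\dots,X_{j-1},L_j,U)$, and $Y$ is a function of $(W,X_0,\dots,X_K,U)$.
- $L_j$ is a function of the observed past and its own error. These errors and $U$ are mutually independent given $W$.
- Each $L_j$ takes both values with positive probability given the past.

A *history* is a binary string $h$ of length $j\le K$. Let $X_j(h,l)$ be the value of $X_j$ when the earlier $X$'s are set to $h$ and $L_j$ is set to $l$. Put $C_h=X_j(h,1)-X_j(h,0)$, and let $D=\{C_h=1\text{ for all }h\}$. Write $h'\preceq h$ if $h'$ is a prefix of $h$, possibly empty or equal to $h$.

For $x,l\in\{0,1\}^{K+1}$, the measure
$$Q^x_l(B)=\mathsf P\big(X_j(x_0\cdots x_{j-1},l_j)=x_j\text{ for all }j,\ Y_x\in B\mid w\big)$$
is identified as in (3). With $\|l-x\|$ the number of coordinates in which $l$ and $x$ differ, define
$$F_x=\sum_{l:\,l_K=x_K}(-1)^{\|l-x\|}Q^x_l,\qquad \Delta_x=\sum_l(-1)^{\|l-x\|}Q^x_l .$$
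Finally, let $H_x=\mathsf P(D,\,Y_x\in\cdot\mid w)$ and $s_h=\mathsf P(C_{h'}=1\text{ for all }h'\preceq h\mid w)$.

**Theorem 3.** *Assume A1–A4 in this form.*

*(a) If $\prod_{h'\preceq h}C_{h'}=\mathbb 1_D$ for every $h$ of length $K$, then $H_x=\Delta_x$ for all $x$.*

*(b) Suppose instead that $C_h\ge0$ whenever $|h|<K$, in place of A6 and A7. Then $s_h$ is identified for $|h|<K$. Let $\mathcal K(w)$ be the set of vectors $(\pi,(s_h)_{|h|=K})$ such that, for all $|h|=K$ and all $m$,*
$$\Delta^+_{hm}(\mathbb R)\le s_h\le F_{hm}(\mathbb R),\qquad \Big(\sum_{|h'|=K}s_{h'}-\sum_{|h'|<K}s_{h'}\Big)^{+}\le\pi\le s_h.\tag{10}$$
*With $h$ in place of $z$, the characterization of $H$ in Theorem 2(a) holds. So does Theorem 2(b), for every effect $\mathsf E\{\sum_xb_x(W)Y_x\mid D\}$ with bounded, identified weights $b_x$.*

## 4 Estimation

We estimate (6) with the assignment draw by a ratio of one-step estimators. The construction is standard (Bang and Robins, 2005; Chernozhukov et al., 2018).

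Let $\sigma_{al}=(2a-1)(2l-1)$ and $V_{zm}=Y\mathbb 1\{Z=z,M=m\}$. For $V$ equal to $ZM$ or to one of the $V_{zm}$, define
$$\begin{gathered}\mu_V(a,z,l,w)=\mathsf E(V\mid a,z,l,w),\qquad \bar\mu_V(a,l,w)=\mathsf E\{\mu_V(a,Z,l,w)\mid a,w\},\\ \tau_V(w)=\sum_{a,l}\sigma_{al}\,\bar\mu_V(a,l,w).\end{gathered}$$
Then $\int y\,\mathrm d\Delta_{zm}=\sigma_{zm}\tau_{V_{zm}}$ and $\Delta_{11}(\mathbb R)=\tau_{ZM}$. Put
$$\varphi_V=\frac{\sigma_{AL}\{V-\mu_V(A,Z,L,W)\}}{\mathsf g(A\mid W)\,\mathsf p(L\mid A,Z,W)}+\sum_l\frac{\sigma_{Al}\{\mu_V(A,Z,l,W)-\bar\mu_V(A,l,W)\}}{\mathsf g(A\mid W)}+\tau_V(W),$$
$$\varphi_{\rm num}=\sum_{z,m}\sigma_{zm}\Big[b_{zm}(\gamma(W))\,\varphi_{V_{zm}}+\frac{M-\gamma_A(W)}{\mathsf g(A\mid W)}\,\frac{\partial b_{zm}}{\partial\gamma_A}\,\tau_{V_{zm}}(W)\Big].$$

From $n$ independent copies of $O$, the estimator is computed in three steps.

1. Split the sample into a fixed number of folds. For each fold, fit $\mathsf g,\mathsf p,\gamma,\mu_V$ and $\bar\mu_V$ on the other folds.
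2. Evaluate $\hat\varphi_{\rm num}$ and $\hat\varphi_{ZM}$ on the held-out observations. Let $\hat\psi$ be the ratio of their sample means.
3. Estimate the variance of $\hat\psi$ by the sample variance of $\hat\varphi_{\rm num}-\hat\psi\hat\varphi_{ZM}$, divided by $n$ times the squared mean of $\hat\varphi_{ZM}$.

**Lemma 1** (Robustness and asymptotic normality). *Assume A1–A5. Let $Y$ and all fits be bounded, and let $\mathsf g,\mathsf p,\hat{\mathsf g},\hat{\mathsf p}$ be bounded away from zero. With $L_2(\mathsf P)$ norms, maximized over indices and folds, put*
$$R_n=\|\hat{\mathsf p}-\mathsf p\|\|\hat\mu-\mu\|+\|\hat{\mathsf g}-\mathsf g\|\big(\|\hat{\bar\mu}-\bar\mu\|+\|\hat\gamma-\gamma\|\big)+\|\hat\gamma-\gamma\|\|\hat{\bar\mu}-\bar\mu\| .$$
*If $R_n=o_{\mathsf P}(1)$, then $\hat\psi$ is consistent. If all fits are $L_2$-consistent and $R_n=o_{\mathsf P}(n^{-1/2})$, then $\hat\psi$ is asymptotically linear with influence function $(\varphi_{\rm num}-\psi\varphi_{ZM})/\mathsf P(D)$.*

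## 5 Numerical illustration

Take no covariates, and let
$$\begin{gathered}\mathsf P(A=1)=0.5,\qquad \mathsf P(Z=1\mid A)=0.2+0.6A,\qquad \mathsf P(L=1\mid A,Z)=0.25+0.5Z,\\ \mathsf P(M=L\mid A,Z,L)=0.9,\qquad Y=Z/2+M+\varepsilon,\end{gathered}$$
with $\varepsilon$ independent and uniform on $[0,1]$. The first stage is 0.6 and the joint first stage is 0.48, so this distribution refutes (1). It is compatible with A5 and with $(\delta,\rho)=(0,1)$.

Write $\pi=0.6x$ and $s_z=0.6(0.8+d_z)$. At $\rho=0$, the constraints (7) become
$$0\le d_z\le\min(\delta,0.1),\qquad 0.6+d_0+d_1\le x\le0.8+\min(d_0,d_1).$$
By (8), the mean of $Y_{zm}$ on $D$ can differ from $z/2+m+1/2$ by at most
$$e(x,d_z)=\frac12-\frac{x}{1.8}-\frac{\{(x-9d_z)^+\}^2}{14.4\,x},$$
which decreases in $x$. The extremes of the indirect effect are therefore $(\gamma_1-\gamma_0)\{1\pm2e(x,d_1)\}$, with $d_0=0$ and $x=0.6+d_1$.

At $\delta=0$ we get $e=1/8$. At $\delta=1$ the maximum is $e=6.5-9/\sqrt2\approx0.136$, reached at the interior point $d_1=\sqrt{0.405}-0.6\approx0.036$. For the exposure draw, $\Gamma_0=[0.24,0.44]$ and $\Gamma_1=[0.56,0.76]$. The sharp sets for $\psi_{DCIIE}$ are as follows.

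| Draw | $(\delta,\rho)=(0,1)$ | $(\delta,\rho)=(0,0)$ | $(\delta,\rho)=(1,0)$ |
|---|---|---|---|
| Assignment | 0.240 | [0.180, 0.300] | [0.175, 0.305] |
| Natural | 0.500 | [0.375, 0.625] | [0.364, 0.636] |
| Exposure | [0.120, 0.520] | [0.090, 0.650] | [0.087, 0.661] |

The sign of the indirect effect is determined with no assumption on mediator compliance. The ratio of RWD equals 0.400 here, outside every interval for the assignment draw.

## 6 Conclusion

Linked compliance is not needed for mediation analysis with two instruments. With the assignment draw, both effects are point identified exactly under the cycle condition of Theorem 1, and A5 is a maximal assumption of this kind. Under monotonicity for the exposure alone, Theorem 2 gives the sharp set for all three draws.

Some limitations remain. The bounds can be wide when the data allow double compliers to be rare. With a joint first stage as small as that reported for MTO, a positive $\rho$ may be needed for useful conclusions. Our bounds concern $D$ rather than $D'$, and they do not cover the case in which neither instrument is monotone. We have not treated inference for their endpoints.

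## Supplementary Materials

## S1 Identification proofs

### S1.1 Proof of (3)

Given $W=w$, the event $\{A=a,Z=z,L=l,M=m,Y\in B\}$ is the intersection of
$$\{A=a\},\qquad\{f_L(w,a,z,U_L)=l\},\qquad\{Z_a=z,\ M_{z,l}=m,\ Y_{zm}\in B\}.$$
These events are independent by A2. When $\mathsf q(z\mid a,w)>0$, the first two have probabilities $\mathsf g(a\mid w)$ and $\mathsf p(l\mid a,z,w)$, and dividing by them gives (3). Otherwise both sides of (3) vanish.

It follows that two SCMs generate the same $\mathsf P$ if they share the law of $W$, the functions $\mathsf g$ and $\mathsf p$, and the measures $Q$. ∎

### S1.2 Proofs of Theorem 1 and Corollary 1

Let $R_{zm}(t)=u_z(t)v_{zm}(t)^\top$, so that $R_{zm}(t^\star)=\mathsf f\mathsf f^\top$. By (3),
$$\begin{pmatrix}Q^{zm}_{z,m}&Q^{zm}_{z,1-m}\\ Q^{zm}_{1-z,m}&Q^{zm}_{1-z,1-m}\end{pmatrix}(B)=\mathsf E\big[R_{zm}(T)\,\mathbb 1\{Y_{zm}\in B\}\mid w\big].\tag{S1}$$

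Put $\operatorname{sg}(\mathsf f)=\operatorname{sg}(\mathsf o)=1$ and $\operatorname{sg}(\mathsf i)=-1$. To a $2\times2$ matrix $\beta$, associate the edge labels
$$\chi(u,v)=\operatorname{sg}(u)\operatorname{sg}(v)\,u^\top\beta v.\tag{S2}$$
Since $\mathsf f+\mathsf o-\mathsf i=0$, these labels sum to zero at every vertex. Conversely, any labeling with zero vertex sums is determined by its values on $\{\mathsf f,\mathsf o\}^2$. It therefore has the form (S2), with $\beta$ the matrix of those four values.

*(iv) implies the other statements.* The alternating labels on a cycle have zero vertex sums, so they come from some $\beta$. They vanish on every edge that is not vacant. Hence $u_z(t)^\top\beta v_{zm}(t)=\mathbb 1\{t=t^\star\}$ for all $t\in\mathcal T$. The entrywise inner product of (S1) with $\beta$ gives (5). This proves (iii), and (iii) implies (i) by (4).

Call $t$ a *half complier* if $C_Z=1$ and exactly one of $C_M(0)$, $C_M(1)$ equals 1. Vacancy of $(\mathsf f,\mathsf f)$ at every $(z,m)$ excludes half compliers. So $D'=D$, and (ii) follows.

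*If (iv) fails, so do (i) and (ii).* Suppose (iv) fails at $(z,m)$. We claim that no $\beta$ has $\mathsf f^\top\beta\mathsf f=1$ and $u_z(t)^\top\beta v_{zm}(t)=0$ for all $t\in\mathcal T\setminus\{t^\star\}$.

If one did, its labels (S2) would be supported on vacant edges, with $\chi(\mathsf f,\mathsf f)=1$. This edge lies on no cycle of the support, so deleting it separates its endpoints. Take the resulting component of its exposure endpoint. Add the vertex sums over the exposure vertices of this component, and subtract those over its mediator vertices. All edges within the component cancel, leaving $\chi(\mathsf f,\mathsf f)=0$, a contradiction.

By linear algebra, the claim gives numbers $\kappa_t$ with
$$R_{zm}(t^\star)=\sum_{t\in\mathcal T\setminus\{t^\star\}}\kappa_tR_{zm}(t).\tag{S3}$$
If $\mathcal T$ contains a half complier $t_0$, we make a particular choice. We take $z$ with $C_M(z)=1$ for $t_0$, any $m$, and $\kappa_t=\mathbb 1\{t=t_0\}$. This satisfies (S3).

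Now take no covariates, let $A$ and $L$ be independent fair coins, and let $T$ be uniform on $\mathcal T$. Given $T$, let the four counterfactual outcomes be independent Bernoulli variables with mean $1/2$, except that
$$\mathsf E(Y_{zm}\mid T=t^\star)=\tfrac12+\epsilon,\qquad \mathsf E(Y_{zm}\mid T=t)=\tfrac12-\epsilon\kappa_t\quad(t\ne t^\star).$$
For small $\epsilon$ this is an SCM satisfying A1–A4. By (S1) and (S3), its observed distribution does not depend on $\epsilon$.

Double compliers have $M=L$, so $0<\gamma_0<1$ and the direct effect has $b_{zm}\ne0$. That effect changes by $\epsilon b_{zm}$, so (i) fails.

If there is no half complier, then $D'=D$ and (ii) fails too. Otherwise $\mathsf P(D'\mid T=t_0)=1/2$. Then $\mathsf E(Y_{zm}\mathbb 1_{D'})$ changes by $\epsilon/(2|\mathcal T|)$, while $\mathsf P(D')$ and the other three means are unchanged. Again (ii) fails. ∎

*Proof of Corollary 1.* We have $u_z(t)\in\{\mathsf f,\mathsf o\}$ exactly when $C_Z\ne0$, and $v_{zm}(t)\in\{\mathsf f,\mathsf o\}$ exactly when $C_M(z)\ne0$. So, for either $m$, the four-cycle on $\{\mathsf f,\mathsf o\}^2$ is vacant at $(z,m)$ if and only if $C_ZC_M(z)=0$ on $\mathcal T\setminus\{t^\star\}$. Under A5, formula (5) for this cycle gives $H_{zm}=\Delta_{zm}$.

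For the converse, fix $z$. Let $m$ be the constant value, at exposure $z$, of the mediator of the stated type with $C_Z=1$. At $(z,m)$, the types with $C_Z=0$ occupy all three edges at the exposure vertex $\mathsf i$, and the stated type occupies $(\mathsf f,\mathsf i)$. Neither vertex $\mathsf i$ then has two vacant edges. The only cycle left is the one on $\{\mathsf f,\mathsf o\}^2$, so (iv) forces it to be vacant. ∎

### S1.3 Proof of Theorem 2

We use an elementary coupling. Suppose two measures have equal mass $r$, and give masses $r_0$ and $r_1$ to two events. Then they have a coupling in which the events occur together with mass $(r_0+r_1-r)^+$. To construct it, complete the $2\times2$ table with that entry and use a normalized product measure in each cell. We call this the *least-overlap coupling*.

Finitely many kernels on $\mathbb R$ have jointly measurable densities with respect to their sum. The constructions below are explicit in such densities and in normalized products, so they are measurable in $w$.

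The first step treats one exposure level. For a measure on vectors $(M_0,M_1,Y_0,Y_1)$, call $\{M_0=0,M_1=1\}$ the *followers* and $\{M_0=1,M_1=0\}$ the *opposers*.

**Lemma S1.** *Let $F_m,F'_m$, $m=0,1$, be finite measures on $\mathbb R$ with*
$$F_1(\mathbb R)+F'_0(\mathbb R)=F_0(\mathbb R)+F'_1(\mathbb R)=c,$$
*and put $\Delta_m=F_m-F'_m$. Let $H$ be a measure on the followers, with outcome marginals $H_0$ and $H_1$. There is a measure $\nu\ge H$ whose followers have mass $s$ and which satisfies*
$$\nu(M_m=m,\,Y_m\in\cdot)=F_m,\qquad \nu(M_{1-m}=m,\,Y_m\in\cdot)=F'_m\tag{S4}$$
*if and only if $H_m\le F_m$ and $(H_m\vee\Delta_m^+)(\mathbb R)\le s\le F_m(\mathbb R)$ for both $m$. Such a $\nu$ has mass $c$, and its opposers have mass $s-\Delta_m(\mathbb R)$.*

*Proof.* Given $\nu$, let $N_m$ and $N'_m$ be the measures of $Y_m$ on followers and on opposers. By (S4), $N_m\le F_m$ and $N_m-N'_m=\Delta_m$. Hence
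$$H_m\vee\Delta^+_m\le N_m\le F_m,\qquad N_m(\mathbb R)=s.\tag{S5}$$
This proves necessity and gives the mass of the opposers. The total mass is $\nu(M_1=1)+\nu(M_1=0)=c$.

Conversely, $\Delta_m^+\le F_m$, so a suitable convex combination $N_m$ of $H_m\vee\Delta^+_m$ and $F_m$ satisfies (S5). Let $\nu$ be the sum of $H$ and the following measures:

- followers with outcome marginals $N_0-H_0$ and $N_1-H_1$;
- opposers with outcome marginals $N_0-\Delta_0$ and $N_1-\Delta_1$;
- for each $m$, units with $M_0=M_1=m$, with $Y_m$ distributed as $F_m-N_m$, and with $Y_{1-m}=0$.

In each of the first two items, the two marginals are nonnegative and have equal mass. For the second item this holds because $\Delta_m(\mathbb R)=F_0(\mathbb R)+F_1(\mathbb R)-c$ for both $m$. We may thus use their normalized product. The left sides of (S4) are then $N_m+(F_m-N_m)=F_m$ and $(N_m-\Delta_m)+(F_m-N_m)=F'_m$. ∎

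*Part (a), necessity.* By (3) and A6, $c=\mathsf P(C_Z=1\mid w)$ and
$$\begin{aligned}F_{zm}&=\mathsf P(C_Z=1,\ M_{z,m}=m,\ Y_{zm}\in\cdot\mid w),\\ F'_{zm}&=\mathsf P(C_Z=1,\ M_{z,1-m}=m,\ Y_{zm}\in\cdot\mid w).\end{aligned}\tag{S6}$$
Apply Lemma S1 to the law of $\xi_z=(M_{z,0},M_{z,1},Y_{z0},Y_{z1})$ on $\{C_Z=1\}$. With A7, this gives (9) and the first line of (7).

The event $D$ is the intersection of two subsets of $\{C_Z=1\}$ with masses $s_0$ and $s_1$. With A7, this gives the second line of (7).

*Part (a), sufficiency.* Let $H$ and $k$ satisfy the conditions. Lowering $s_z$ to $\max_m(H_{zm}\vee\Delta^+_{zm})(\mathbb R)$ preserves (7) and (9), so we may take $k$ measurable.

Let $H_z$ be the marginal of $H$ on $(Y_{z0},Y_{z1})$, placed on followers. Lemma S1 gives a measure $\nu_z\ge H_z$ for $\xi_z$. The remainder $\nu_z-H_z$ has mass $c-\pi$, and its followers have mass $s_z-\pi$.

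Join the two remainders by the least-overlap coupling. The mass that follows $L$ at both exposures is $(s_0+s_1-c-\pi)^+=0$. Add $H$, placed on type $t^\star$, and use the sum as the counterfactual law on $\{C_Z=1\}$. On $\{C_Z=0\}$, keep the law of the SCM that generated $\mathsf P$.

Let $U$ be the vector of counterfactuals with this conditional law. Generate $A$ and $L$ from $\mathsf g$ and $\mathsf p$ with independent uniform errors. Exposure compliers contribute to (3) only through (S6), which (S4) preserves, so this SCM generates $\mathsf P$. It satisfies A6 by construction and A7 by (7), and its double compliers have law $H$. Its outcomes are integrable, because the new marginals are dominated by $F_{zm}+F'_{zm}$ plus a point mass.

*Part (a), the draws.* The assignment draw is identified. For the others, A2 gives
$$\lambda_z=\sum_a\mathsf g(a\mid w)\,\mathsf P\{f_L(w,a,z,U_L)=1\mid w\}.$$
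The last probability is $\mathsf p(1\mid a,z,w)$ when $\mathsf q(z\mid a,w)>0$. Otherwise it can be chosen freely without changing $\mathsf P$. So $\lambda_z$ ranges over exactly $\Lambda_z$.

Since $L_{Z=z}$ is independent of $U$ given $W$,
$$\mathsf P(M_{Z=z}=1\mid w)=\lambda_zr_{z1}+(1-\lambda_z)r_{z0}+\mathsf P(Z_z\ne z,\ M_{Z=z}=1\mid w).$$
The last term lies in $[0,\mathsf q(1-z\mid z,w)]$. By A6, units with $Z_z\neq z$ never take exposure $z$. We may therefore set their $M_{z,0}=M_{z,1}$ equal to a Bernoulli variable with any mean, which attains every value in that range.

These changes can be made separately for $z=0$ and $z=1$. They do not affect $\mathsf P$, $H$, A6 or A7.

*Part (b).* For a finite measure $\nu$ and $0\le r\le\nu(\mathbb R)$, let $\operatorname{top}_r\nu\le\nu$ be the measure with upper tails $\min\{r,\nu((y,\infty))\}$. It keeps the largest values, splitting an atom if needed. Fix $k\in\mathcal K(w)$, drop the subscripts, and set
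$$N=\Delta^++\operatorname{top}_{\,s-\Delta^+(\mathbb R)}(F-\Delta^+).$$
By (7) this is well defined, lies between $\Delta^+$ and $F$, and has mass $s$. Its upper tails are $\min\{F((y,\infty)),\,s-\Delta^+((-\infty,y])\}$. Hence $\overline H^k=\operatorname{top}_\pi N$. Since $\overline H^k\vee\Delta^+\le N$, this measure satisfies (9).

Any other $H$ of mass $\pi$ satisfying (9) has $H(B)\le F(B)$ and $H(B)+\Delta^+(B^c)\le s$ for every $B$. Taking $B=(y,\infty)$ shows that its upper tails are at most those of $\overline H^k$. So $\overline H^k$ maximizes $\int y\,\mathrm dH$ under (9). By reflection, $\underline H^k$ minimizes it.

Any four marginals of mass $\pi$ have a joint law. By part (a), they can therefore be optimized separately. The bracket in $\Phi$ is thus the maximum of $\sum b_{zm}\int y\,\mathrm dH_{zm}-\theta\pi$ for given $(k,\gamma)$. It is convex in $\gamma$ because $b$ is affine. It is concave in $k$ because (7) and (9) are jointly convex in $(H,k)$.

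The tails (8) are continuous in $k$, and both measures are dominated by $F_{zm}$. By dominated convergence the bracket is continuous in $(k,\gamma)$. It is measurable in $w$ and has an integrable bound.

The measurable maximum theorem states that a function measurable in $w$ and continuous in its argument has a measurable maximizer over a measurable family of nonempty compact sets (Aliprantis and Border, 2006, Theorem 18.19). It applies here after we extend the bracket off $\mathcal K(w)$ by nearest-point projection. Part (a) realizes the maximizer by an SCM, so
$$\Phi(\theta)=\max_{\text{compatible SCMs}}\mathsf P(D)\,(\psi-\theta),$$
where the product is zero if $\mathsf P(D)=0$. Hence $\Phi(\theta)\le0$ exactly when every compatible SCM with $\mathsf P(D)>0$ has $\psi\le\theta$. This proves the formula for $\overline\psi$.

The feasible triples $(H,k,\gamma)$ form a convex set. Along a segment between two of them with $\mathsf P(D)>0$, the ratio (4) is continuous. So the set of values is an interval.

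Finally, $\Phi$ is 1-Lipschitz and decreases at rate at least $\mathsf E\min_k\pi$. If this rate is positive, $\Phi$ has a unique root, and the maximizing SCM at that root attains $\overline\psi$. ∎

### S1.4 Proof of Theorem 3

The argument of Section S1.1 applies with one independent event for each instrument. For either value of $x_j$,
$$\mathbb 1\{X_j(h,x_j)=x_j\}-\mathbb 1\{X_j(h,1-x_j)=x_j\}=C_h .$$
Multiplying over $j$ shows that, for $|h|=K$,
$$\Delta_{hm}(B)=\mathsf E\Big[\prod_{h'\preceq h}C_{h'}\,\mathbb 1\{Y_{hm}\in B\}\ \Big|\ w\Big].$$
This proves (a).

Under the monotonicity in (b), the same identity for the model stopped at stage $|h|$ identifies $s_h$ for $|h|<K$. Let $E_h$ be the event that $C_{h'}=1$ for all proper prefixes $h'$ of $h$. For $|h|=K$, the same multiplication gives (S6) with $E_h$ in place of $\{C_Z=1\}$ and with $F'_{hm}=F_{hm}-\Delta_{hm}$.

*Necessity.* Lemma S1 gives (9) and the first condition of (10). Clearly $0\le\pi\le s_h$. A unit with $C_\emptyset=1$ outside $D$ belongs to $E_{hm}\cap\{C_{hm}\ne1\}$ for some $|h|<K$ and some $m$. That event has probability $s_h-s_{hm}$. The union bound gives
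$$\pi\ge s_\emptyset-\sum_{|h|<K}\sum_m(s_h-s_{hm})=\sum_{|h|=K}s_h-\sum_{|h|<K}s_h .$$

*Sufficiency.* As before, we may take the shares measurable. Let $\xi_h$ collect the responses at all histories extending $h$, including $h$ itself, and the outcomes $Y_x$ for $x$ extending $h$. The *trace* of a measure on $\xi_h$ is the collection of masses it gives to the events
$$\{X_j(x_0\cdots x_{j-1},l_j)=x_j\text{ for all }j\ge|h|,\ Y_x\in B\},$$
as $l$, $B$ and the extensions $x$ of $h$ vary.

Let $\nu^0_h$ be the law of $\xi_h$ on $E_h$ in the SCM that generated $\mathsf P$. Let $H_h$ be the marginal of $H$ on $\xi_h$, placed on units that follow every instrument. We construct, by backward induction, measures $\tilde\nu_h$ with two properties. First, $\tilde\nu_h+H_h$ has the same trace as $\nu_h^0$, and hence the same mass. Second, the units of $\tilde\nu_h$ that follow at every history extending $h$ have mass $\ell_h^+$, where
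$$\ell_h=\sum_{h'\succeq h,\,|h'|=K}s_{h'}-\sum_{h'\succeq h,\,|h'|<K}s_{h'}-\pi .$$

For $|h|=K$, this is Lemma S1. For $|h|<K$, both $\tilde\nu_{h0}$ and $\tilde\nu_{h1}$ have mass $s_h-\pi$. Join them by the least-overlap coupling, give these units $C_h=1$, and add the part of $\nu^0_h$ on $\{C_h=0\}$.

The trace of a measure on $\{C_h=1\}$ depends only on the traces of its marginals on $\xi_{h0}$ and $\xi_{h1}$. So the first property is preserved. The overlap is
$$\{\ell_{h0}^++\ell_{h1}^+-(s_h-\pi)\}^+=\{\ell_{h0}+\ell_{h1}-(s_h-\pi)\}^+=\ell_h^+ .$$
The first equality holds because each $\ell^+_{hm}\le s_h-\pi$, so both sides vanish if either $\ell_{hm}$ is negative.

At the empty history the trace consists of the measures $Q^x_l$, and $\ell_\emptyset^+=0$ by (10). Thus $\tilde\nu_\emptyset+H_\emptyset$ reproduces $\mathsf P$, satisfies the monotonicity assumed, and has law $H$ on $D$. The proof of Theorem 2(b) now applies unchanged. ∎

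### S1.5 Two examples under assumption (1)

Take no covariates, and let $A$ and $L$ be independent fair coins. Half the units are double compliers. The others have $Z_0=Z_1=0$, $M_{0,l}=0$ and $M_{1,l}=j$, for a fixed $j\in\{0,1\}$. With either outcome below, all assumptions of Theorem 2 of RWD hold.

*The exposure draw is not identified.* Let $Y_{zm}=m$. The observed distribution does not depend on $j$. The exposure draw has $\gamma_0=1/4$ and $\gamma_1=1/4+j/2$, so $\psi_{DCIIE}=j/2$.

*The outcome regression must condition on $A$.* Let $Y_{zm}=1-\mathbb 1_D$, so that every effect is zero. Then $\mathsf E(Y\mid L,Z=1)=0$ and $\mathsf E(Y\mid L,Z=0)=2/3$. Averaging over $Z$ gives $1/3$ at $A=1$ and $2/3$ at $A=0$. The joint first stage is $1/2$, so the direct-effect ratio built on this regression equals $-2/3$.

## S2 Proof of Lemma 1

Condition on the training folds. Iterated expectation gives $\mathsf E(\hat\varphi_V\mid W)=\tau_V+r_V$, where
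$$r_V=\sum_{a,l}\sigma_{al}\Big[\frac{\mathsf g}{\hat{\mathsf g}}\,\mathsf E\Big\{\Big(\frac{\mathsf p}{\hat{\mathsf p}}-1\Big)(\mu_V-\hat\mu_V)\ \Big|\ A=a,W\Big\}+\Big(\frac{\mathsf g}{\hat{\mathsf g}}-1\Big)(\bar\mu_V-\hat{\bar\mu}_V)\Big]$$
and all functions are evaluated at $(a,l)$. Since $b$ is affine, the conditional bias of $\hat\varphi_{\rm num}$ is
$$\sum_{z,m}\sigma_{zm}\Big[b_{zm}(\hat\gamma)\,r_{V_{zm}}+\sum_a\frac{\partial b_{zm}}{\partial\gamma_a}(\hat\gamma_a-\gamma_a)\Big\{\tau_{V_{zm}}-\frac{\mathsf g(a\mid W)}{\hat{\mathsf g}(a\mid W)}\hat\tau_{V_{zm}}\Big\}\Big].$$
By the Cauchy–Schwarz inequality, both biases have mean $O(R_n)$. The summands are bounded, so each fold mean is within $O_{\mathsf P}(n^{-1/2})$ of its conditional expectation. With $\mathsf P(D)>0$, this gives consistency.

If the fits are consistent, then $\|\hat\varphi-\varphi\|=o_{\mathsf P}(1)$ for both functions. By Chebyshev's inequality within each fold, the centered sample mean of $\hat\varphi-\varphi$ is $o_{\mathsf P}(n^{-1/2})$. When also $R_n=o_{\mathsf P}(n^{-1/2})$, the two sample means equal those of $\varphi_{\rm num}$ and $\varphi_{ZM}$ up to $o_{\mathsf P}(n^{-1/2})$. The delta method completes the proof. ∎
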